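# Contraction of Excitable Systems Beyond the Dwell-Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductance-based neuron with a globally attracting, exponentially stable rest state is known to be contractive under synaptic inputs of low enough rate. We prove contraction for inputs of arbitrarily high rate. If a fully open synapse takes the neuron from rest to an exponentially stable cycle or equilibrium, a train with gaps at most $h$ needs only one pause of fixed length per time of order $1/h$. This order is optimal for cycles under two nondegeneracy conditions. For renewal trains with unbounded gaps of finite variance, we give a necessary and sufficient condition. For nondegenerate analytic models in which finitely many such attractors have a dense union of basins, Poisson trains of every large rate $\nu$ give almost sure contraction, with an exponent of order at least $\nu^{-3}$. The constant is explicit and is attained in an example.

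## I. Introduction

A neuron is reliable when repeated presentations of one stimulus produce the same spike times [4]. Contraction [5] accounts for this property, since all responses of a contractive system to a common input approach each other exponentially. An excitable system contracts under some inputs and not under others, and the problem is to tell which.

Cecconi, Bin, Marconi and Sepulchre [1] studied a conductance-based neuron driven by impulses through a saturating synapse. When the rest state is exponentially stable and attracts the physiological region, the unforced flow contracts with some overshoot $k$ and rate $\lambda$. Their main theorem shows that contraction persists if the average dwell time [6] of the input exceeds $\ln k/\lambda$. They also argue that fast periodic inputs destroy contraction by inducing a limit cycle. Related work gives residence-time conditions for FitzHugh–Nagumo models [2] and uses sparse triggering in feedback analysis [3].

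We obtain contraction of the model of [1], on the same region, without an upper bound on the input rate. Theorem 1 is an elementary refinement that contains the dwell-time theorem. Theorem 2 treats dense deterministic trains. If the open synapse drives the resting neuron to an exponentially stable cycle or equilibrium, pauses occupying a vanishing fraction of time suffice. Under nondegeneracy conditions we find the exact order of their admissible spacing. Theorem 3 is an exact criterion for renewal trains with unbounded gaps of finite variance. Theorem 4 verifies this criterion at all high rates for Poisson and similar trains, under an additional assumption on the model that allows limit cycles and multistability.

Two of the underlying mechanisms are known. Synchronization by temporary returns to rest was proposed in [7]. Synchronization of oscillators by weak common fluctuations, at a rate set by the mean squared slope of the phase response, was derived by phase reduction for white noise [8], random impulses [9], [10], and fast Markov switching [11]. General conditions that turn negative Lyapunov exponents into synchronization are given in [12]–[14]. Our estimates concern the full neuron model and bound its Lipschitz constant on the entire physiological region, including the states at which no phase is defined.

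## II. Modeling Excitable Systems

The model of [1] is
$$
\begin{aligned}
\tau_j(v)\dot x_j&=\mu_j(v)-x_j,\qquad j=1,\dots,m,\\
C_{\rm m}\dot v&=-\bar g_{\rm leak}(v-E_{\rm leak})-\sum_i\bar g_i\phi_i(x)(v-E_i)-\bar g_s s(v-E_s),\\
\dot s&=-\alpha s,\qquad 1-s(t_n)=\rho\,\big(1-s(t_n^-)\big),\qquad \rho=e^{-\beta}.
\end{aligned}\tag{1}
$$
The capacitance, the conductances, $\alpha$ and $\beta$ are positive. The functions $\tau_j>0$, $\mu_j\in(0,1)$ and $\phi_i$ are smooth, with $\phi_i\in[0,1]$ on $[0,1]^m$. The input is a locally finite train $0<t_1<t_2<\cdots$. We put $t_0=0$, call $\Delta_n=t_n-t_{n-1}$ the *gaps*, and let $N(t',t)$ count the impulses in $(t,t']$.

With $y=(x,v)\in\mathbb R^d$, $d=m+1$, the first two lines read
$$
\dot y=f(y)+s\,g(y),\qquad g(y)=-(\bar g_s/C_{\rm m})(v-E_s)\,e_v, \tag{2}
$$
where $e_v$ is the unit vector in the voltage direction. Let $E_{\min},E_{\max}$ be the extreme reversal potentials. For $s\in[0,1]$, the field (2) never points out of $\mathcal Y=[0,1]^m\times[E_{\min},E_{\max}]$. Thus $z=(s,y)$ stays in the compact convex set $\mathcal Z=[0,1]\times\mathcal Y$. The hypothesis of [1] is in force throughout.

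**Assumption 1.** Without impulses, (1) has a locally exponentially stable equilibrium $(0,y^*)$, $y^*=(x^*,v^*)$, that attracts $\mathcal Z$.

Let $\ell(t',t)$ be the Lipschitz constant on $\mathcal Z$ of the map $z(t)\mapsto z(t')$. Let $L$ bound the norm of the Jacobian of the unforced field on $\mathcal Z$. By [1, Thm. 1] and Grönwall's lemma, there are $k>1$ and $\lambda>0$ such that, on intervals without impulses,
$$
\ell(t+\Delta,t)\le\min\{e^{L\Delta},\,ke^{-\lambda\Delta}\}. \tag{3}
$$
The jumps are nonexpansive.

The *tonic flow* $\Phi_t$ is the flow of $f+g$, that is, of (2) with $s\equiv1$. The *pause map* $\Psi_p$ is the time-$p$ map of (2) with $s(t)=e^{-\alpha t}$. A *tonic attractor* is an exponentially stable equilibrium or cycle of $\Phi$ in $\mathcal Y$. For a cycle, this means that all nontrivial Floquet multipliers lie in the open unit disc.

Such a cycle $\Gamma$, of period $P$, has a smooth asymptotic phase $\Theta$ from its basin to $\mathbb R/\mathbb Z$, with $d\Theta\,(f+g)=1/P$ [15]. Let $\gamma(\theta)$ be the point of $\Gamma$ with phase $\theta$. The synaptic phase response and its mean squared slope are
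$$
R(y)=d\Theta(y)\,g(y),\qquad \kappa_\Gamma=\int_0^1\big[(R\circ\gamma)'(\theta)\big]^2\,d\theta. \tag{4}
$$

**Lemma 1.** *Let $f$ be analytic. Then $\kappa_\Gamma>0$ whenever $R$ has a zero on $\Gamma$, and in particular whenever the voltage on $\Gamma$ takes the value $E_s$.*

*Proof.* See Appendix.

## III. Contraction Properties under Dense Inputs

**Definition 1.** For a given train, (1) is *incrementally exponentially stable* (IES) if $\ell(t,0)\le Ke^{-ct}$ for some $K,c>0$ and all $t\ge0$. It is *uniformly IES* if $\ell(t',t)\le Ke^{-c(t'-t)}$ for all $t'\ge t\ge0$.

We first discount impulses that are close together. Put $h_*=\ln k/(L+\lambda)$. Let $N_*(t',t)$ be the sum of $\min\{1,\Delta/h_*\}$ over the lengths $\Delta$ of the pieces into which the impulses cut $[t,t']$.

**Theorem 1 (Discounted dwell time).** *Under Assumption 1, every train satisfies*
$$
\ell(t',t)\le k^{N_*(t',t)}e^{-\lambda(t'-t)}. \tag{5}
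$$
*Hence (1) is uniformly IES if $N_*(t',t)\le N_0+(t'-t)/\tau_a$ for all $t'\ge t\geq 0$, with $\tau_a>\ln k/\lambda$.*

*Proof.* See Appendix.

Since $N_*\le N+1$, this contains [1, Thm. 2]. It admits bursts with any number of impulses, but it needs long gaps during a fixed fraction of time. Some long gaps are indeed necessary. Call a time interval *$h$-dense* if it contains no impulse-free open interval longer than $h$.

**Proposition 1 (Pauses are necessary).** *If some tonic attractor is a cycle, there are $h_0,d_0>0$ such that $\ell(t',t)\ge d_0$ on every $h_0$-dense interval $[t,t']$.*

In particular, fast periodic trains are then not IES, as anticipated in [1]. We next determine how rare the pauses can be. A train has *type $(h,b,p)$*, with $h<p$, if:

- each gap is either at most $h$ or at least $p$ (a *pause*);
- each run of gaps at most $h$ (a *burst*) lasts at most $b$.

**Theorem 2 (IES with rare pauses).** *Let Assumption 1 hold, and let $y^*$ lie in the basin of a tonic attractor.*

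*(a) There are $h_1,p_0,C_0>0$ such that (1) is uniformly IES for every train of type $(h,b,p)$ with*
$$
h\le h_1,\qquad p\ge p_0+C_0\,h\,b. \tag{6}
$$

*(b) Suppose the attractor is a cycle $\Gamma$ with $\kappa_\Gamma>0$. Let $p\ge p_0$ be such that $\Theta\circ\Psi_p$ is not constant on $\Gamma$. Then there is $C_p$ such that, for every small $h$, (1) is not IES for some train of type $(h,C_p/h,p)$.*

*Proof.* See Appendix.

For fixed $p>p_0$, part (a) allows bursts of duration proportional to $1/h$. The mean rate of such trains grows at least like $1/h$, and the pauses occupy a fraction $O(h)$ of the time. Part (b) shows that this order is optimal under its hypotheses.

Random trains supply pauses by chance. A *renewal train of rate $\nu$* has gaps $\Delta_n=\xi_n/\nu$, where the $\xi_n$ are independent copies of a variable $\xi>0$ with mean $1$ and finite variance. Let $\varphi_n$ be the map $z(0)\mapsto z(t_n)$, and define
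$$
\Lambda=\lim_{t\to\infty}\frac{\ln\ell(t,0)}{t},\qquad
\chi=\lim_{n\to\infty}\frac{\nu}{n}\sup_{z\in\mathcal Z}\mathbb E\ln\|D\varphi_n(z)\|. \tag{7}
$$
In $\Lambda$, the worst initial state may depend on the train. In the local exponent $\chi$, it is chosen before the train is drawn.

**Theorem 3 (Exact criterion for renewal trains).** *Let Assumption 1 hold, and let $\xi$ have unbounded support. Both limits in (7) exist, $\Lambda$ is almost surely constant, and $\chi\le\Lambda$. If $\chi<0$, then $\Lambda=\chi$ and (1) is almost surely IES. If $\chi\ge0$, it is almost surely not IES.*

*Proof.* See Appendix.

By (5), the criterion holds for $\nu<\lambda/\ln k$. At high rates we use the following hypothesis.

**Assumption 2.**

1. The field $f$ is real analytic near $\mathcal Y$.
2. One has $E_s\ne v^*$ and $\mu_j'(v^*)\neq0$ for all $j$, and the numbers $\tau_j(v^*)$ are distinct.
3. There are finitely many tonic attractors, the union of their basins is dense in $\mathcal Y$, and $\kappa_\Gamma>0$ for each cycle among them.

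We also require that, for some $q,c_1,c_2>0$ and all large $u$,
$$
e^{-c_2u^q}\le\mathbb P(u\le\xi\le u+1)\le e^{-c_1u^q}. \tag{8}
$$
This covers Poisson trains, and gamma, inverse Gaussian and Weibull gaps of arbitrarily small variance. Set
$$
\sigma^2=\frac{\rho^2(\operatorname{Var}\xi)^2}{1-\rho^2}
+\mathbb E\Big[\Big(\frac{\rho(\xi-1)}{1-\rho}+\frac{\xi(\xi-\mathbb E\xi^2)}{2}\Big)^2\Big]>0. \tag{9}
$$
For Poisson trains, $\sigma^2=2/[(1-\rho)^2(1+\rho)]$.

Call a cycle $\Gamma$ *observable* if no nonzero solution $w(t)$ of the tonic variational equation along $\Gamma$ satisfies $d\Theta\,w=dR\,w=0$ for all $t\ge0$.

**Theorem 4 (IES at all high rates).** *Under Assumptions 1 and 2 and condition (8), system (1) is almost surely IES for every sufficiently large $\nu$. If the tonic attractors include a cycle, then*
$$
\limsup_{\nu\to\infty}\nu^3\Lambda\le-\frac{\alpha^2\sigma^2}{2}\min_\Gamma\kappa_\Gamma. \tag{10}
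$$
*Otherwise $\limsup_{\nu\to\infty}\Lambda<0$. If the only tonic attractor is an observable cycle $\Gamma$, then $\nu^3\Lambda\to-\alpha^2\sigma^2\kappa_\Gamma/2$.*

*Proof.* See Appendix.

The hypotheses are compatible with tonic oscillations, and (10) is attained. Let $\mu(v)=(1+\tanh v)/2$ and consider
$$
\begin{gathered}
\dot x_1=2(\mu(v)-x_1),\qquad \dot x_2=\mu(v)-x_2,\\
\dot v=-2v-30+2A(x_1-x_2)-s(v-30).
\end{gathered} \tag{11}
$$
This is (1) with unit capacitance and conductances, $E_s=-E_{\rm leak}=30$, $E_\pm=\pm4A$, and $\phi_\pm=\frac12\pm\frac14(x_1-x_2)$.

**Proposition 2.** *For $A>10$ close enough to $10$, model (11) satisfies Assumptions 1 and 2, and its only tonic attractor is an observable cycle.*

*Proof.* See Appendix.

## IV. Event Reliability

Each of the IES results transfers to spike times read from transversal threshold crossings.

**Corollary 1.** *Let (1) be IES with constants $K,c$, and fix $\delta,\varsigma>0$. There is $T$ with the following property. Suppose one response has $v(t^*)=v_{\rm th}$ at some $t^*\ge T$, and $\dot v\ge\varsigma$ almost everywhere on $[t^*-\delta,t^*+\delta]$. Then every response starting in $\mathcal Z$ crosses $v_{\rm th}$ exactly once in this window, within $K\operatorname{diam}(\mathcal Z)e^{-c(t^*-\delta)}/\varsigma$ of $t^*$.*

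*Proof.* See Appendix.

The constants are deterministic in Theorems 1 and 2. In Theorem 4, $K$ is random, and it is typically very large when there is a tonic cycle. By Proposition 1, $\ell(t,0)$ cannot fall below $d_0$ before a gap exceeds $h_0$. By (8), this happens among the first $n$ gaps with probability at most $ne^{-c\nu^q}$. Arbitrarily long runs of short gaps also occur almost surely, so in this case Theorem 4 cannot be strengthened to uniform IES.

## V. Discussion

### A. Pauses vs firing rate

The mean input rate does not determine whether a neuron is contractive. Take a model with a tonic cycle that satisfies Assumptions 1 and 2. At every sufficiently high rate, the periodic train is not IES, whereas almost every Poisson train is. In the random case, small fluctuations of the gaps make the local exponent negative. A rare long gap then gathers all of $\mathcal Z$ into a set small enough for the local exponent to govern it.

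### B. Scope of the assumptions

The first two items of Assumption 2 hold for the Hodgkin–Huxley model with $E_s\neq v^*$, whose resting time constants are about $0.24$, $8.5$ and $5.5$ ms. The global hypotheses on the tonic flow are consistent with the simulations in [1], but we do not prove them, or Assumption 1, for that model. At intermediate rates, Theorem 3 reduces contraction to the sign of $\chi$, which we do not determine.

## VI. Conclusions

We have extended the dwell-time theorem of [1] to inputs of arbitrarily high rate. Under the stated hypotheses on the tonic flow, dense deterministic trains need pauses only at a spacing of order $1/h$, and renewal trains satisfying (8) give almost sure contraction at all high rates. Both estimates are sharp under the corresponding nondegeneracy conditions. Intermediate rates and networks remain to be studied.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line.

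A variation $w$ of $y$, with $s(\cdot)$ fixed, obeys $\dot w=(Df+sDg)w$. Its transition matrix satisfies $\|M(t',t)^{\pm1}\|\le e^{L(t'-t)}$. The pair $(y,w/|w|)$ follows a smooth system, affine in $s$, on $\hat{\mathcal Y}=\mathcal Y\times S^{d-1}$. We use $\Phi$ and $\Psi$ for this lifted system too.

In the basin of an attracting tonic cycle $\Gamma$, put $a=d\Theta(y)w$. Then
$$
\dot\Theta=1/P-(1-s)R,\qquad \dot a=-(1-s)\,dR\,w. \tag{12}
$$
Under the tonic flow, $a$ is constant and the component of $w$ in $\ker d\Theta$ decays exponentially. So $\hat\Gamma=\{(\gamma,\pm\gamma'/|\gamma'|)\}$ is asymptotically stable, and it attracts every point with $y$ in the basin of $\Gamma$ and $a\ne0$.

The quantity $1-s$ grows at rate at most $\alpha$ and is multiplied by $\rho$ at impulses. Summing geometric series on an $h$-dense interval $[t,t']$ gives
$$
1-s(t')\le\rho^{N(t',t)}+\frac{\alpha h}{1-\rho},\qquad
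\int_t^{t'}(1-s)\le\frac{h\,(1+\alpha(t'-t))}{1-\rho}. \tag{13}
$$
By (13) and Grönwall's lemma, on an $h$-dense interval of length at most $T$, a solution in $\mathcal Y$ or $\hat{\mathcal Y}$ stays within $C_Th$ of the tonic solution with the same initial value. This holds for every initial $s$.

### Proof of Lemma 1

If $\kappa_\Gamma=0$ and $R$ has a zero on $\Gamma$, then $R\equiv0$ on $\Gamma$. The voltage on $\Gamma$ is analytic in time. It is not constant, since otherwise the gates would converge. Hence $\partial_v\Theta\equiv0$ on $\Gamma$.

Along $\Gamma$, the covector $d\Theta$ is a periodic solution of the adjoint variational equation. Its remaining components therefore satisfy $\frac{d}{dt}\partial_{x_j}\Theta=\partial_{x_j}\Theta/\tau_j(v)$, and periodicity makes them vanish. This contradicts $d\Theta\,(f+g)=1/P$. ∎

### Proof of Theorem 1

The right side of (3) equals $k^{\min\{1,\Delta/h_*\}}e^{-\lambda\Delta}$. Multiply over the pieces of $[t,t']$ and use that jumps are nonexpansive. ∎

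### Two lemmas on the tonic flow

**Lemma 2 (Trapping).** *Let $\mathcal A$ be a compact asymptotically stable set of the tonic flow on $\mathcal Y$ or $\hat{\mathcal Y}$, and let $\mathcal U$ be a neighborhood of it. There are an open neighborhood $\mathcal U_0$ of $\mathcal A$ and $h_0>0$ such that a solution in $\mathcal U_0$ at the start of an $h_0$-dense interval remains in $\mathcal U$ throughout that interval.*

*Proof.* Let $\mathcal A_r$ be the open $r$-neighborhood of $\mathcal A$. Choose $r_1$ with $\mathcal A_{2r_1}\subset\mathcal U$. Choose $r_0$ and $T>0$ with $\Phi_t(\mathcal A_{r_0})\subset\mathcal A_{r_1}$ for all $t\ge0$ and $\Phi_T(\mathcal A_{r_0})\subset\mathcal A_{r_0/2}$. Take $\mathcal U_0=\mathcal A_{r_0}$ and $C_Th_0<\min\{r_1,r_0/2\}$, and iterate over windows of length $T$. ∎

For a constant $\bar s$ near $1$, let $F$ and $G$ be the derivatives along the lifts of $f+\bar sg$ and $g$ to the pairs $(y,w)$. Thus $\dot V=FV+(s-\bar s)GV$ along solutions. Call $V(y,w)$ *admissible* if $V-\ln|w|$ is a smooth function of $(y,w/|w|)$ whose $C^4$ norm is bounded uniformly in the parameters.

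**Lemma 3 (Adapted norms).** *Let $\bar s\to1$ and $\vartheta\to0$, with $\vartheta\ge0$. For $y$ in a fixed neighborhood of an attracting tonic cycle $\Gamma$, there is an admissible $V$ with*
$$
FV+\vartheta G^2V\le-\vartheta\,(\kappa_\Gamma-o(1)). \tag{14}
$$
*On a fixed neighborhood of $\hat\Gamma$, there is an admissible $V^-$ with $FV^-+\vartheta G^2V^-\ge-\vartheta(\kappa_\Gamma+o(1))$. Near an exponentially stable tonic equilibrium, there is an admissible $V$ with $FV+\vartheta G^2V\le-c$.*

*Proof.* At an equilibrium, take $V=\frac12\ln(w^\top Hw)$, where $H$ is a Lyapunov matrix of the tonic linearization.

An exponentially stable cycle persists under small changes of a parameter, and near the cycle its period and asymptotic phase are jointly smooth in state and parameter [15], [16]. In this proof, $\Gamma,\hat\Gamma,\gamma,P,\Theta,R,a$ and $\kappa$ refer to the field $f+\bar sg$. Then $Fa=0$ and $\kappa=\kappa_\Gamma+o(1)$, where $\kappa_\Gamma$ is the value at $\bar s=1$.

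Along the flow of this field, $w^\perp=w-Pa\,(f+\bar sg)\in\ker d\Theta$ solves the variational equation, and $\gamma(\Theta(y))$ is a trajectory. By exponential stability, there is $T$ such that the time-$T$ flow at least halves both $|w^\perp|^2$ and $|y-\gamma(\Theta(y))|^2$ near $\Gamma$. Let $B$ and $W$ be the integrals of these two functions along the flow over $[0,T]$. They are comparable to their integrands at time $0$, and $FB\le-cB$, $FW\le-cW$. Define
$$
V_0=\tfrac14\ln(a^4+B^2)+W^2 .
$$
If $\varrho$ is the distance from $(y,w/|w|)$ to $\hat\Gamma$, then
$$
FV_0\le-c\Big(\frac{B^2}{a^4+B^2}+W^2\Big)\le-c\varrho^4 .
$$
Moreover, $V_0-\ln|a|$ vanishes to fourth order on $\hat\Gamma$, so $G^2V_0=G^2\ln|a|$ there.

Put $R_1=dR\,g$. Then $Ga=dR\,w$ and $G^2a=dR_1w$. At $(\gamma(\theta),\pm\gamma'(\theta))$ this gives
$$
G^2V_0=(R_1\circ\gamma)'-[(R\circ\gamma)']^2=:u(\theta).
$$
The mean of $u$ is $-\kappa$, so there is a periodic $\psi$ with $\psi(0)=0$ and $\psi'/P=-\kappa-u$. The function $G^2V_0+F(\psi\circ\Theta)+\kappa$ vanishes on $\hat\Gamma$, and is therefore $O(\varrho)$. For $V=V_0+\vartheta\,\psi\circ\Theta$ we obtain
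$$
FV+\vartheta G^2V\le-\kappa\vartheta-c\varrho^4+C\vartheta\varrho+C\vartheta^2\le-\kappa\vartheta+C\vartheta^{4/3}.
$$
For $V^-$, replace $V_0$ by $2\ln|a|-V_0$. This reverses the sign of $FV_0$ and leaves $G^2V_0$ unchanged on $\hat\Gamma$. ∎

### Proof of Proposition 1

We use a winding argument of the kind familiar from phase resetting [17]. Apply Lemma 2 to a compact neighborhood $\mathcal U$ of $\Gamma$ inside its basin. Started at time $t$, the loop $\{1\}\times\Gamma$ keeps its $y$-component in $\mathcal U$ until $t'$. By homotopy invariance, $\Theta$ has degree one on the image loop. That loop therefore contains two points whose phases differ by $1/2$. Their distance is bounded below by uniform continuity of $\Theta$ on $\mathcal U$. Dividing by $\operatorname{diam}\mathcal Z$ gives $d_0$. ∎

### Proof of Theorem 2

*(a)* Lemma 3 with $\bar s=1$ and $\vartheta=0$ gives an admissible $V$ with $FV\le0$ on a neighborhood $\mathcal U$ of the attractor. Take $\mathcal U_0$ from Lemma 2. Choose a closed ball $\mathcal O$ about $y^*$ in $\mathcal Y$, contained in the basin, and $T$ with $\Phi_T(\mathcal O)\subset\mathcal U_0$.

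For small $h$, a solution that starts a burst with $y\in\mathcal O$ is in $\mathcal U_0$ after time $T$, if the burst lasts that long. It then stays in $\mathcal U$, where $\dot V\le C(1-s)$. By (13),
$$
\|M(t',t)\|\le Ce^{Chb}\qquad\text{for all }t\le t'\text{ in the burst}.
$$
A variation of $s$ decays at least at rate $\alpha$ and enters the equation for $w$ through the bounded vector $g$. By variation of constants, the burst has Lipschitz constant at most $C_1e^{C_1hb}$ on the convex set $[0,1]\times\mathcal O$, for some $C_1$.

Choose $p_0$ so that every pause of length at least $p_0$ maps $\mathcal Z$ into $[0,1]\times\mathcal O$, and so that $C_1ke^{-\lambda p_0/2}\le1$. Put $C_0=2C_1/\lambda$. Under (6), a pause of length $p'\ge p$ followed by a burst has Lipschitz constant on $\mathcal Z$ at most
$$
C_1e^{C_1hb}\,ke^{-\lambda p'}\le e^{-\lambda p'/2}.
$$
Such a block lasts at most $p'(1+b/p)$. Any interval consists of complete blocks and at most two partial ones. By (3), a partial block of duration $u$ contributes at most $ke^{(L+\lambda)b}e^{-\lambda u}$. This proves uniform IES with rate $\lambda p/(2(p+b))$.

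*(b)* We construct the train together with a solution $(y,w)$ for which $|w|$ does not tend to zero.

Choose $\theta_0$ with $(\Theta\circ\Psi_p\circ\gamma)'(\theta_0)\ne0$. Then $\Psi_p$ sends the two points of $\hat\Gamma$ with phase $\theta_0$ into the basin of $\hat\Gamma$. These points, taken with $s=1$, therefore have a compact neighborhood $\mathcal N$ in $[0,1]\times\hat{\mathcal Y}$ whose image after a pause of length $p$ projects into a compact subset of that basin.

Since $\kappa_\Gamma>0$, we have $(R\circ\gamma)'<0$ on some closed arc $I$. Choose a neighborhood $\mathcal U$ of $\hat\Gamma$ so thin that:

- $|a|$ is comparable to $|w|$ on $\mathcal U$;
- $dR\,w/a\le-c$ at the points of $\mathcal U$ with phase in $I$;
- the points of $\mathcal U$ with phase close to $\theta_0$, taken with $s$ close to $1$, lie in $\mathcal N$.

Start in $\mathcal N$ with a pause of length $p$. Follow it with gaps $h^2$ for a fixed time $T$, long enough to reach the set $\mathcal U_0$ of Lemma 2. So far $\ln|w|$ has decreased by at most $L(p+T)$. From then on, choose the next gap to be $h$ if the current phase is in the middle third of $I$, and $h^2$ otherwise. The solution stays in $\mathcal U$, and $\dot\Theta=1/P+O(h)$ by (12) and (13).

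A gap of length $h$ contributes at least $\alpha h^2/4$ to $\int(1-s)$. Each passage through $I$ thus contributes at least $ch$. When the phase is outside $I$, the gaps have been $h^2$ for a time bounded below, so $1-s=O(h^2)$ by (13). By (12), each revolution increases $\ln|a|$ by at least $ch-Ch^2$.

After $O(1/h)$ revolutions, $|w|$ exceeds its value before the pause. End the burst at the first impulse after the next passage through $\theta_0$. The state is again in $\mathcal N$, and we repeat. The values of $|w|$ at the starts of the pauses do not decrease. Since $\ell(t,0)\ge|w(t)|/|w(0)|$, IES fails. ∎

### Proof of Theorem 3

We have $|\ln\|D\varphi_n(z)\||\le Lt_n$, and $\ell(t_n,0)=\max_z\|D\varphi_n(z)\|$ by convexity. Kingman's subadditive ergodic theorem [18] shows that $n^{-1}\ln\ell(t_n,0)$ converges to a constant, almost surely and in $L^1$. Since $t_n/n\to1/\nu$ and $\Delta_n/n\to0$, the bound (3) gives the limit $\Lambda$. Almost surely, IES is equivalent to $\Lambda<0$.

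By independence, $\sup_z\mathbb E\ln\|D\varphi_n(z)\|$ is subadditive. So $\chi$ exists, and $\chi\le\Lambda$. It remains to prove that $\chi/\nu<\omega<0$ implies $\Lambda\le\nu\omega$.

Choose $n$ with $\sup_z\mathbb E\ln\|D\varphi_n(z)\|<\omega n$. Let $\mathcal B_r(z)$ be the closed ball in $\mathcal Z$, and put
$$
X^r(z)=\ln\max_{\mathcal B_r(z)}\|D\varphi_n\|.
$$
As $r\to0$, the quantity $\sup_z(X^r(z)-X^0(z))$ tends to zero and is bounded by $2Lt_n$. By dominated convergence, there are $r,\delta>0$ with $\mathbb EX^r(z)\le\omega n-\delta$ for all $z$.

Fix $z$. Let $X_j$ be the corresponding quantity for the $j$th block of $n$ gaps, with the ball centered at $\varphi_{(j-1)n}(z)$. Let $S_j$ be the martingale obtained by summing $X_1,\dots,X_j$ after subtracting their conditional means. Then $\mathbb ES_j^2\le Cj$. Doob's inequality on dyadic ranges gives
$$
\mathbb P(S_j>A+\delta j\text{ for some }j)\le\sum_{i\ge0}\frac{C2^{i+1}}{(A+\delta2^i)^2}\le\frac12
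$$
for a large $A$ independent of $z$. Thus, with probability at least $1/2$,
$$
X_1+\dots+X_j\le A+\omega nj\qquad\text{for all }j.
$$

On this event, $\varphi_{jn}$ has Lipschitz constant at most $e^{X_1+\dots+X_j}$ on $\mathcal B_{re^{-A}}(z)$. This follows by induction: the bound at step $j$ places the image in $\mathcal B_r(\varphi_{jn}(z))$, where the next block is $e^{X_{j+1}}$-Lipschitz.

Since $\xi$ is unbounded, $ke^{-\lambda\Delta_1}\operatorname{diam}\mathcal Z\le re^{-A}$ with positive probability. In that case $\varphi_1(\mathcal Z)$ lies in one such ball, and the preceding argument applies to the later, independent gaps. So $\Lambda\le\nu\omega$ with positive probability, which suffices because $\Lambda$ is constant. ∎

### Three lemmas on high rates

We now assume the hypotheses of Theorem 4. Write $\varepsilon=1/\nu$ and
$$
\mathbb M_n[X]=\frac1{n\varepsilon}\,\mathbb E\int_0^{t_n}X(t)\,dt .
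$$
The symbol $o_n(1)$ denotes terms that vanish as $n\to\infty$ for fixed $\varepsilon$, uniformly in the initial state.

A *schedule* is a map $\Phi_{b_{J+1}}\Psi_{p_J}\Phi_{b_J}\cdots\Psi_{p_1}\Phi_{b_1}$, with $J\ge0$ and positive durations. Its *cost* is $\sum p_i^q$. The next three lemmas adapt, respectively, the classical accessibility argument [19], the comparison of escape and return costs [20], and the perturbed test function method [21].

**Lemma 4 (Steering).** *Every $y\in\mathcal Y$ is sent into the basin of a tonic attractor by schedules of arbitrarily small cost.*

*Proof.* The pair $(Df(y^*),e_v)$ is controllable. Indeed, consider a left eigenvector with zero voltage component. The gate columns and the distinctness of the $\tau_j(v^*)$ show that it has at most one nonzero component. The voltage column and $\mu_j'(v^*)\neq0$ show that this component vanishes too.

Now $f(y^*)=0$ and $g(y^*)$ is a nonzero multiple of $e_v$. Hence the Lie brackets $\operatorname{ad}_f^jg$, $0\le j<d$, span $\mathbb R^d$ on a neighborhood $\mathcal O$ of $y^*$.

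Consider the analytic maps $\mathcal E_J=\Psi_{p_J}\Phi_{b_J}\cdots\Psi_{p_1}\Phi_{b_1}(y)$ of the durations in $(0,\infty)^{2J}$. Let $r$ be the largest rank of $D\mathcal E_J$ over all $J$ and all durations. Appending flow maps cannot lower the rank. By Assumption 1, we may thus append a long pause and attain rank $r$ with $\mathcal E_J\in\mathcal O$. By the constant rank theorem, the nearby durations are mapped onto an $r$-dimensional submanifold $\Sigma\subset\mathcal O$.

Differentiating in $p_J$ shows that $f+e^{-\alpha p_J}g$ is tangent to $\Sigma$ at the corresponding point. Letting $b_{J+1},p_{J+1}\to0$ in $\operatorname{rank}D\mathcal E_{J+1}\le r$ shows that $f+g$ is tangent there too. So $f$, $g$ and their brackets are tangent to $\Sigma$, and $r=d$.

Some $d\times d$ minor of $D\mathcal E_J$ is therefore a nonzero analytic function. It is nonzero at durations arbitrarily close to $0$. Near those durations $\mathcal E_J$ is an open map, and its image meets the dense union of the basins. ∎

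**Lemma 5 (Occupation).** *Let $\mathcal A,\mathcal U$ be as in Lemma 2, and let $Y$ denote the state in $\mathcal Y$ or $\hat{\mathcal Y}$. Suppose every point is sent into the basin of $\mathcal A$ by schedules of arbitrarily small cost. Then, for small $\varepsilon$,*
$$
\mathbb M_n[\mathbf 1_{Y\notin\mathcal U}]\le\exp(-c\varepsilon^{-q})+o_n(1).
$$

*Proof.* Take $\mathcal U_0,h_0$ from Lemma 2, and put $\delta=c_1h_0^q/(4c_2)$. Each point has a compact neighborhood that some schedule of cost less than $\delta$ sends into $\mathcal U_0$. Finitely many of these neighborhoods cover the state space.

We realize one of these schedules by the following event. Each $\Phi_{b_i}$ corresponds to a run of $\lceil b_i/\varepsilon\rceil$ gaps, all at most $\sqrt\varepsilon$, whose sum is within $\varepsilon^{1/4}$ of $b_i$. Each $\Psi_{p_i}$ corresponds to a single gap in $[p_i,p_i+\varepsilon]$. By (8) and Chebyshev's inequality, the conditions on the runs hold with probability tending to one. By independence and (8), the whole event has probability at least $\frac12\exp(-c_2\delta\varepsilon^{-q})$.

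By (13), each run approximates the tonic flow and ends with $1-s=O(\sqrt\varepsilon)$. For small $\varepsilon$, the event therefore brings $Y$ into $\mathcal U_0$ within $C/\varepsilon$ impulses, whatever the initial $s$. Let $\mathsf T_i$ be the least $j\ge0$ with $Y(t_{i+j})\in\mathcal U_0$. Repeated trials give
$$
\mathbb E[\mathsf T_i\mid\xi_1,\dots,\xi_i]\le\bar{\mathsf T}:=C\varepsilon^{-1}\exp(c_2\delta\varepsilon^{-q}).
$$

Call the $j$th gap *bad* if $Y\notin\mathcal U$ at some time during it. For such $j$, let $i\le j$ be the last index with $\Delta_i>h_0$, or $0$ if there is none. Lemma 2 implies $j\le i+\mathsf T_i$. The expected number of bad gaps among the first $n$ is thus at most
$$
\bar{\mathsf T}+n\,\mathbb P(\Delta_1>h_0)(1+\bar{\mathsf T}).
$$
By (8), $\mathbb P(\Delta_1>h_0)\le\exp(-\frac12c_1h_0^q\varepsilon^{-q})$. By the choice of $\delta$, the last display is at most $\bar{\mathsf T}+n\exp(-c\varepsilon^{-q})$. Apply the Cauchy–Schwarz inequality to $n^{-1}\mathbb E\sum_{j\le n}\xi_j\mathbf 1_{j\text{ bad}}$ to conclude. ∎

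**Lemma 6 (Averaging).** *There are $\bar s=1+O(\varepsilon)$ and $\vartheta=(\alpha^2\sigma^2/2+o(1))\varepsilon^3$ such that, for every admissible $V$ defined over all of $\hat{\mathcal Y}$ and every unit vector $w$,*
$$
\frac1{n\varepsilon}\mathbb E\ln|M(t_n,0)w|=\mathbb M_n[FV+\vartheta G^2V]+O(\varepsilon^4)+o_n(1).
$$

*Proof.* *Step 1: correctors.* On $[t_j,t_{j+1})$ put $Q=(1-s)/(\alpha\varepsilon)$ and $r=(t_{j+1}-t)/\varepsilon$. In the time $t/\varepsilon$, the pair $(Q,r)$ follows the field
$$
\mathcal D=(1-\alpha\varepsilon Q)\partial_Q-\partial_r .
$$
At $t_j$ it jumps from $(Q,0)$ to $(\rho Q,\xi_{j+1})$. Write $Q_u$ for the value reached from $Q$ after time $u$ along $\mathcal D$. It is affine in $Q$, with slope $e^{-\alpha\varepsilon u}$.

Let $\mathcal P$ be the algebra of polynomials in $Q$ whose coefficients are continuous in $(\varepsilon,r)\in[0,1]\times[0,\infty)$ and bounded by a polynomial in $r$. We claim that each $\zeta\in\mathcal P$ admits a number $\langle\zeta\rangle$, continuous in $\varepsilon$, and a function $\omega\in\mathcal P$ with
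$$
\mathcal D\omega=\langle\zeta\rangle-\zeta,\qquad \mathbb E\,\omega(\rho Q,\xi)=\omega(Q,0). \tag{15}
$$
The first equation means that, for a polynomial $\pi$,
$$
\omega(Q,r)=\pi(Q_r)+\int_0^r\big(\zeta(Q_u,r-u)-\langle\zeta\rangle\big)\,du .
$$
With $\mathcal T\pi(Q)=\mathbb E\,\pi((\rho Q)_\xi)$, the second becomes
$$
\pi-\mathcal T\pi+\langle\zeta\rangle=\mathbb E\int_0^\xi\zeta((\rho Q)_u,\xi-u)\,du .
$$
All moments of $\xi$ are finite, so $\mathcal T$ and the polynomial on the right are continuous in $\varepsilon$. The operator $\mathcal T$ fixes constants and is triangular on monomials, with diagonal entries $\rho^i\mathbb Ee^{-i\alpha\varepsilon\xi}<1$ for $i\ge1$. So there is a unique solution $(\pi,\langle\zeta\rangle)$ with $\pi(0)=0$, and it is continuous in $\varepsilon$. This proves the claim.

The map $\langle\cdot\rangle$ is linear and fixes constants. Put $\mathcal K\zeta=\omega-\langle\omega\rangle$. This function also solves (15), and $\langle\mathcal K\zeta\rangle=0$.

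*Step 2: expansion.* Set $\eta=\langle Q\rangle-Q$ and $\bar s=1-\alpha\varepsilon\langle Q\rangle$, so that $s=\bar s+\alpha\varepsilon\eta$. For a smooth function $H$ on $\hat{\mathcal Y}$, differentiate $\varepsilon(\mathcal K\zeta)H$ along the solution. Its jumps have mean zero by (15), and its expected endpoint values are bounded for fixed $\varepsilon$. Omitting terms $o_n(1)$ in this step, we get
$$
\mathbb M_n[\zeta H]=\langle\zeta\rangle\mathbb M_n[H]+\varepsilon\,\mathbb M_n[(\mathcal K\zeta)FH]+\alpha\varepsilon^2\,\mathbb M_n[\eta(\mathcal K\zeta)GH]. \tag{16}
$$
Taking $H=1$ gives $\mathbb M_n[|\zeta|]\le1+\langle\zeta^2\rangle=O(1)$. Hence (16) yields
$$
\mathbb M_n[\zeta H]=\langle\zeta\rangle\mathbb M_n[H]+O(\varepsilon).
$$
Applying this to the middle term of (16), where $\langle\mathcal K\zeta\rangle=0$, improves the error to $O(\varepsilon^2)$. Now take $\zeta=\eta$ and $H=GV$ in (16), and apply the improved estimate to its last two terms:
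$$
\mathbb M_n[\eta\,GV]=\alpha\varepsilon^2\langle\eta\mathcal K\eta\rangle\,\mathbb M_n[G^2V]+O(\varepsilon^3).
$$
Only four derivatives of $V$ have been used. Since $\dot V=FV+\alpha\varepsilon\eta\,GV$ and $V-\ln|w|$ is bounded, the stated formula follows with $\vartheta=\alpha^2\varepsilon^3\langle\eta\mathcal K\eta\rangle$.

*Step 3: the constant.* By continuity, it remains to evaluate $\langle\eta\mathcal K\eta\rangle$ at $\varepsilon=0$. Let $Q^+=\sum_{i\ge1}\rho^i\xi_i$ be independent of $\xi$. Then $\rho(Q^++\xi)$ has the law of $Q^+$. Averaging the equation for $\pi$ over the law of $Q^++\xi$ gives
$$
\langle\zeta\rangle=\mathbb E\int_0^\xi\zeta(Q^++u,\xi-u)\,du .
$$
In particular, $\langle Q\rangle=\rho/(1-\rho)+\mathbb E\xi^2/2$. Substitution in (15) shows that
$$
\omega:=\mathcal K\eta=-\Big(\frac{\rho}{1-\rho}+r\Big)Q-\frac{r(r-\mathbb E\xi^2)}{2}+\text{const}.
$$
Using $2\eta\omega=-\mathcal D(\omega^2)$ and then the second equation in (15),
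$$
\begin{aligned}
2\langle\eta\omega\rangle
&=\mathbb E\,\omega(Q^+,\xi)^2-\mathbb E\,\omega(Q^++\xi,0)^2\\
&=\mathbb E\operatorname{Var}\big(\omega(Q^+,\xi)\mid Q^+\big)\\
&=\mathbb E\big[\big(Q^+(\xi-1)+\tfrac12\xi(\xi-\mathbb E\xi^2)\big)^2\big].
\end{aligned}
$$
This equals (9), because $Q^+$ has mean $\rho/(1-\rho)$ and variance $\rho^2\operatorname{Var}\xi/(1-\rho^2)$. ∎

### Proof of Theorem 4

*Removing the synaptic direction.* The matrix $D\varphi_n$ is block triangular. Its diagonal blocks are $\rho^ne^{-\alpha t_n}$ and $M(t_n,0)$, and its off-diagonal block is
$$
M(t_n,0)\int_0^{t_n}M(t,0)^{-1}g(y(t))\,\rho^{N(t,0)}e^{-\alpha t}\,dt .
$$
Consequently,
$$
1\le\frac{\|D\varphi_n\|}{\|M(t_n,0)\|}\le C(1+t_n)\exp\max_{0\le j\le n}(Lt_j-\beta j).
$$
When $L\varepsilon\le\beta$, the maximum is at most $L\max_j|t_j-j\varepsilon|$, whose mean is $O(\sqrt n)$ by Doob's inequality. Also, the average of $\ln|Mw|$ over the unit sphere is at least $\ln\|M\|-C$, as one sees by projecting $w$ on a top singular vector. Hence
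$$
\chi=\lim_{n\to\infty}\frac1{n\varepsilon}\sup_{z\in\mathcal Z,\ |w|=1}\mathbb E\ln|M(t_n,0)w|. \tag{17}
$$

*Upper bound.* Take $\bar s,\vartheta$ from Lemma 6. Near each tonic attractor, take the function $V$ of Lemma 3. Multiplying the functions $V-\ln|w|$ by fixed cutoffs produces one admissible function on all of $\hat{\mathcal Y}$. It agrees with the local ones for $y$ in a fixed neighborhood $\mathcal U$ of the attractors.

Outside $\mathcal U$, the quantity $FV+\vartheta G^2V$ is uniformly bounded. By Lemmas 4 and 5, that region contributes $o(\varepsilon^3)+o_n(1)$ to its average. If there is a cycle, Lemma 6, (14) and (17) give
$$
\chi\le-\vartheta\min_\Gamma\kappa_\Gamma+o(\varepsilon^3).
$$
If there is none, they give $\chi\le-c$. In both cases $\chi<0$ for small $\varepsilon$, and Theorem 3 yields almost sure IES with $\Lambda=\chi$.

*Lower bound.* Let the only attractor be an observable cycle $\Gamma$. We check the hypothesis of Lemma 5 for $\hat\Gamma$.

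Fix $\delta>0$. The set of points sent into the basin of $\hat\Gamma$ at cost less than $\delta$ is open. It contains $\Gamma\times S^{d-1}$. Indeed, if $a\ne0$, no pause is needed. If $a=0$, observability gives a positive time at which the tonic solution has $dR\,w\neq0$. By (12), an arbitrarily short pause then makes $a\ne0$. By Lemma 4, every point of $\hat{\mathcal Y}$ can be brought into this open set at cost less than $\delta$. The total cost is less than $2\delta$.

Lemma 5 therefore applies to any neighborhood of $\hat\Gamma$. Repeating the preceding argument with $V^-$ gives $\chi\ge-\vartheta\kappa_\Gamma-o(\varepsilon^3)$. ∎

### Proof of Proposition 2

*Unforced flow.* Let $10\le A\le11$. For $s\le1/20$ and $v\ge-3$ we have $\dot v\le-0.35$. So the convex set $\mathcal Z\cap\{s\le1/20,\ v\le-3\}$ is absorbing and forward invariant. On it, $\mu'<1/200$ and $|v-30|\le74$. In the coordinates $(100s,100x_1,100x_2,v)$, the Jacobian is then strictly diagonally dominant by rows, with negative diagonal. The flow contracts there in the maximum norm, which proves Assumption 1. The first two items of Assumption 2 are immediate.

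*Tonic flow.* The change of coordinates
$$
2x_1-1=2\ddot u+8\dot u+6u,\qquad 2x_2-1=\ddot u+5\dot u+6u,\qquad v=A\dot u
$$
turns the tonic system into
$$
\dddot u+6\ddot u+11\dot u+6u=\tanh(A\dot u).
$$
At $A=10$, consider the Lyapunov function of Barbashin's type
$$
\tfrac12(\dot u+6u)^2+\tfrac12(\ddot u+6\dot u)^2+\int_0^{\dot u}(10r-\tanh10r)\,dr .
$$
It is positive definite and proper, with derivative $-6\dot u\,(10\dot u-\tanh10\dot u)$. By LaSalle's principle, the origin is globally asymptotically stable.

The eigenvalues at $A=10$ are $-6$ and $\pm i$. The derivative in $A$ of the eigenvalue $i$ is $i/(12i-2)$, which has positive real part. There are no quadratic terms, and the cubic term $-(A\dot u)^3/3$ enters in the same place as $A\dot u$. The cubic normal form coefficient is thus a negative multiple of that derivative, and the Hopf bifurcation is supercritical [22].

For $A$ slightly above $10$, there is therefore a unique small cycle $\Gamma$, and it is exponentially stable. It attracts every solution that remains in a fixed neighborhood of the origin, except those on the one-dimensional stable manifold of the origin. By global asymptotic stability at $A=10$ and the argument of Lemma 2, all solutions from $\mathcal Y$ eventually remain in that neighborhood. So the basin of $\Gamma$ is dense.

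*Phase response.* The system is odd in the new coordinates, and the symmetry shifts $\Gamma$ by half a period. Hence $\partial_v\Theta$ is odd, and $R=(30-v)\partial_v\Theta$ has a zero on $\Gamma$. Lemma 1 gives $\kappa_\Gamma>0$.

*Observability.* The solutions with $d\Theta\,w=dR\,w=0$ form a subspace invariant under the monodromy. The multipliers are simple: they are $1$, one slightly below $1$, and one near $e^{-12\pi}$. If the subspace is nonzero, it therefore contains a Floquet solution $w\neq0$. The variational equation has period $P/2$, so $w(t+P/2)$ is a constant nonzero multiple of $w(t)$.

Comparing $dR\,w=0$ at $t$ and $t+P/2$ separates the odd and even parts of $R$. This gives $d(\partial_v\Theta)w=d(v\,\partial_v\Theta)w=0$, and hence $w_v\,\partial_v\Theta\equiv0$. Along $\Gamma$, the function $\partial_v\Theta$ is analytic and not identically zero, so $w_v\equiv0$. The variational equations then give $w_1=w_2$, $\dot w_1=-2w_1$ and $\dot w_2=-w_2$. Thus $w=0$, a contradiction. ∎

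### Proof of Corollary 1

On the window, the two states differ by at most $e=K\operatorname{diam}(\mathcal Z)\exp(-c(t^*-\delta))$. Since $\dot v$ is a Lipschitz function of the state, the second voltage has slope at least $\varsigma/2$ once $t^*$ is large. Once also $e<\varsigma\delta$, it lies below the threshold at the left end of the window and above it at the right end. So it crosses exactly once. At that time the first voltage is within $e$ of $v_{\rm th}$, and the timing error is at most $e/\varsigma$. ∎
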